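\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\allowdisplaybreaks

\begin{document}

\title{\bf Sign Invariance and Lower Bounds for the Penalized ECM Algorithm
in Skew Normal Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The penalized maximum likelihood estimator of a univariate skew normal mixture
is computed by an ECM algorithm. We show that the consistency of the estimator
does not pass to the output of the algorithm. For every data set, and every
even differentiable shape penalty that is largest at zero, the algorithm never
changes the sign of a nonzero shape parameter. For each true order $p_0\ge2$
and fitted order $p\ge p_0$, we construct an open set of identifiable mixtures
on which the algorithm, started from the moments of $K$-means clusters, is
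almost surely inconsistent, whatever the numbers of iterations and of $K$-means
restarts. Two further results are proved for the penalties recommended by Jin,
Xu, Zhu and Zhu. In the one-component model, a start with the wrong sign leads
in large samples to the normal fit. When the order is known, the locations are
distinct and some true component is normal, a fixed start near the truth that
makes this component skew needs a number of iterations of exact order $n^{2/3}$
to come within one unit of the penalized log-likelihood of the truth.
\end{abstract}

\section{Introduction}

Skew normal mixtures are used for heterogeneous data whose subpopulations may
be asymmetric. Their attraction over normal mixtures is that the direction and
the amount of asymmetry in each subpopulation are estimated along with the
other parameters. Lin {\em et al.} (2007) fitted them by an ECM algorithm (Meng
and Rubin 1993). Basso {\em et al.} (2010) obtained starting values by applying
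the method of moments within $K$-means clusters, and the simulations of Pereira
{\em et al.} (2012) support moment starts.

The skew normal (SN) density of Azzalini (1985) and its mixtures of order $p$
are
\[
f_{SN}(x;\theta)=\frac2\sigma\,\phi\Big(\frac{x-\mu}\sigma\Big)
\Phi\Big(\lambda\frac{x-\mu}\sigma\Big),\qquad
f(x;\Psi)=\sum_{k=1}^p\pi_kf_{SN}(x;\theta_k),
\]
where $\theta=(\mu,\sigma^2,\lambda)$, and $\Psi$ denotes both the list of
parameters and the mixing distribution. Let $X_1,\dots,X_n$ be a sample from
$f_0=f(\cdot;\Psi_0)$, which has order $p_0$. The likelihood is unbounded and
the shape estimates may be infinite. Jin, Xu, Zhu and Zhu (2016), henceforth
JXZZ, therefore maximize
\[
p\ell_n(\Psi)=\sum_{j=1}^n\log f(X_j;\Psi)
+\sum_{k=1}^p\{p_n(\sigma_k)+p_n(\lambda_k)\}.
\]
Their main result is the strong consistency of the global maximizer for
$p\ge p_0$. What they compute is the output of a penalized ECM algorithm, run
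from one or several $K$-means starts. It is natural to try to extend the
consistency theorem to this output.

In this paper we show that no such extension is possible. The obstruction is an
exact invariant: {\em the algorithm never changes the sign of a nonzero shape
parameter}. The direction of skewness of each fitted component is thus decided
by the starting value alone. We then show that $K$-means, which truncates the
components, decides it wrongly on open sets of mixtures. These sets contain
mixtures with arbitrarily little overlap and arbitrarily large shapes. The same
invariance makes the algorithm slow near $\lambda=0$, and we find the exact
order, $n^{2/3}$, of the number of iterations needed near a mixture with a
normal component.

Several earlier results are close to ours. The SN likelihood is known to have a
stationary point at $\lambda=0$, where the shape is estimable only at rate
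$n^{-1/6}$ (Azzalini 1985; Rotnitzky {\em et al.} 2000; Chiogna 2005). We use
the centred parametrization and the coordinate $\lambda^3$ from this work. Ho
and Nguyen (2019) studied the singularities of SN mixtures and their effect on
the global maximizer. Restarting from several sign patterns has been used as a
practical safeguard (Peng {\em et al.} 2020), but we know of no earlier proof
that the signs cannot change. For normal mixtures, the population EM algorithm
preserves the sign of the mean in the symmetric two-component model (Xu {\em et
al.} 2016), where that sign is only a label. With three or more components it
can be trapped at bad local maxima (C.~Jin {\em et al.} 2016). Iteration counts
of about $\sqrt n$ arise in over-specified normal location mixtures (Dwivedi
{\em et al.} 2020; Wu and Zhou 2021), whereas our count concerns a correctly
specified order.

Section~2 describes the algorithm and states three lemmas. Section~3 contains
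the invariance and inconsistency theorems, and Section~4 counts iterations.
Section~5 concludes. The proofs are in the Appendix.

\section{Preliminaries}

\subsection{The algorithm}

Put $\delta=\lambda/\sqrt{1+\lambda^2}$, $\Delta=\sigma\delta$ and
$v=\sigma^2(1-\delta^2)$. An SN variable has the form $\mu+\Delta|Z|+\sqrt v\,W$
with $Z,W$ independent standard normal. Let $\zeta=\phi/\Phi$. Sampford (1953)
proved that
\begin{equation}\label{samp}
-1<\zeta'<0\quad\text{and}\quad\zeta''>0\quad\text{on }\mathbb R .
\end{equation}

We describe one iteration $\Psi\mapsto\Psi^+$ for component $k$, dropping the
index $k$. The latent variables are the component labels and $\tau=\sigma|Z|$.
The E-step computes $\alpha_j=\pi f_{SN}(X_j;\theta)/f(X_j;\Psi)$ and the first
two conditional moments of $\tau$, namely $\beta_j=\beta(X_j)$ and
$\gamma_j=v+\delta(X_j-\mu)\beta_j$, where
\[
\beta(x)=\delta(x-\mu)+\sqrt v\,\zeta\{\lambda(x-\mu)/\sigma\}.
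\]
Note that $\beta_j>0$ and $\gamma_j>\beta_j^2$. The objective $Q(\Psi'|\Psi)$ is
the sum over components of
\[
\sum_j\alpha_j\bigg\{\log\frac{\pi'}{\sigma'^2\sqrt{1-\delta'^2}}
-\frac{\gamma_j-2\delta'\beta_j(X_j-\mu')+(X_j-\mu')^2}
{2\sigma'^2(1-\delta'^2)}\bigg\}+p_n(\sigma')+p_n(\lambda').
\]
As for every EM algorithm,
\begin{equation}\label{em}
p\ell_n(\Psi')-p\ell_n(\Psi)\ge Q(\Psi'|\Psi)-Q(\Psi|\Psi),\qquad
\nabla p\ell_n(\Psi)=\nabla_{\Psi'}Q(\Psi'|\Psi)\big|_{\Psi'=\Psi}.
\end{equation}
The four CM-steps maximize $Q$ in turn over the weights, locations, scales and
shapes. Let $N=\sum_j\alpha_j$, and let $\bar X_\alpha$ and $\bar\beta$ be
averages with weights $\alpha_j/N$. The first two steps give $\pi^+=N/n$ and
$\mu^+=\bar X_\alpha-\delta\bar\beta$. With
\[
S_0=\sum_j\alpha_j\gamma_j,\quad S_1=\sum_j\alpha_j\beta_j(X_j-\mu^+),\quad
S_2=\sum_j\alpha_j(X_j-\mu^+)^2,
\]
the last step takes for $\delta^+$ a maximizer over $(-1,1)$ of
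\begin{equation}\label{q}
q(d)=-\frac N2\log(1-d^2)-\frac{S_0-2dS_1+S_2}{2(\sigma^+)^2(1-d^2)}
+p_n\Big(\frac d{\sqrt{1-d^2}}\Big).
\end{equation}
The ECME algorithm replaces this step by maximization of $p\ell_n$ over all the
shapes. We write $\Psi^{(t)}$ for the iterates. Starts always have positive
weights and scales and finite shapes.

\subsection{Conditions}

We use the following conditions.
\begin{itemize}
\item[$\mathbf{A1}$.] The shape penalty is even, differentiable and largest at
zero. The scale penalty is arbitrary, provided that the third CM-step has a
solution in $(0,\infty)$.
\item[$\mathbf{A2}$.] The true weights $\pi_{0k}$ are positive and the true
locations $\mu_{0k}$ are distinct.
\item[$\mathbf{A3}$.] With $s_n^2$ the sample variance, $a_n=c_a/n$,
$b_n=c_b/\log n$ and fixed $c_a,c_b\ge0$,
\[
p_n(\sigma)=-a_n\Big(\frac{s_n^2}{\sigma^2}+\log\frac{\sigma^2}{s_n^2}-1\Big),
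\qquad p_n(\lambda)=-b_n\{\lambda^2-\log(1+\lambda^2)\}.
\]
\end{itemize}
Condition A3 covers the penalties recommended by JXZZ and the unpenalized
algorithm. It implies A1, which also covers the penalty of Azzalini and
Arellano-Valle (2013). Under A1 the function $q$ has a maximizer, because
$S_0\pm2S_1+S_2>0$. Under A3, differentiation gives
\begin{gather}
(\sigma^+)^2=\frac{S_0-2\delta S_1+S_2+2a_n(1-\delta^2)s_n^2}
{2(1-\delta^2)(N+a_n)},\label{sig}\\
\delta^+\big\{S_0+S_2-N(\sigma^+)^2+(N+2b_n)(\sigma^+\delta^+)^2\big\}
=\{1+(\delta^+)^2\}S_1.\label{cubic}
\end{gather}

\subsection{Technical lemmas}

The first lemma concerns identifiability. Part (b) is of the kind proved by Ho
and Nguyen (2019). We give a short proof by characteristic functions, a tool
used for SN mixtures by Jain {\em et al.} (2019).

\begin{lem}\label{ind}
(a) The density of a finite SN mixture, with shapes $\pm\infty$ allowed,
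determines the difference of the masses at $(\mu,\sigma^2,\lambda)$ and
$(\mu,\sigma^2,-\lambda)$ for all $\mu,\sigma,\lambda$.

(b) Assume A2. For each $k$ with $\lambda_{0k}\ne0$, take $f_{SN}$ and its three
parameter derivatives at $\theta_{0k}$. For each $k$ with $\lambda_{0k}=0$, take
$f_{SN}(\cdot;\theta_{0k})$ and its first three derivatives in $x$. These $4p_0$
functions are linearly independent.
\end{lem}

A {\em $K$-means partition} of the sample is a partition into $p$ nonempty cells
with means $m_1<\dots<m_p$, such that every point lies in a cell whose mean is
nearest to it. This includes the local as well as the global solutions of the
$K$-means problem. A $K$-means partition for $f_0$ is a partition of
$\mathbb R$ defined in the same way.

\begin{lem}\label{km}
Suppose that the third central moments of the cells are nonzero and have the
same sign pattern in every $K$-means partition for $f_0$. Then almost surely,
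for all large $n$, every $K$-means partition of the sample has this pattern.
\end{lem}

\begin{lem}\label{stat}
Let $f_0$ be a single SN density with shape $\lambda_0$. The function
$\theta\mapsto\int f_0\log f_{SN}(\cdot;\theta)$ has no stationary point with
$\lambda\ne0$ and $\lambda\lambda_0\le0$.
\end{lem}

\section{Sign Invariance and Inconsistency}

\subsection{Invariance of the signs}

\begin{thm}\label{sign}
Assume A1. For every data set, order $p$, start and component $k$ with
$\lambda_k^{(0)}\neq0$, the ECM iterates satisfy
\[
\operatorname{sgn}\lambda_k^{(t)}=\operatorname{sgn}\lambda_k^{(0)}
\qquad\text{for all }t.
\]
As long as the required maximizers exist, the same holds for the EM algorithm
with a full M-step if the data are not all equal, and for ECME if $p=1$.
\end{thm}

The theorem rests on the identity
\begin{equation}\label{key}
S_1=\frac1{2N}\sum_{i,j}\alpha_i\alpha_j(\beta_i-\beta_j)(X_i-X_j)
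+N\delta\bar\beta^{\,2}.
\end{equation}
The E-step imputes $\tau$ as a monotone function of $x$, in the direction of the
current $\lambda$. The CM-steps then find a correlation of the same sign between
$x$ and the imputed values, whatever the skewness of the data.

\textit{Remark}. Only $\alpha_j\ge0$ and $N>0$ are used for ECM. Hard, random or
tempered allocation of the observations therefore does not release the signs.
Nor does taking $|Z|$ as the latent variable, as in Basso {\em et al.} (2010),
since the update that follows the location step is then
$\Delta^+=\sigma S_1/S_0$.

\subsection{Inconsistency when $p\ge p_0$}

Components may exchange roles during a run, but the numbers of positive and of
negative shapes are fixed. Call a start {\em deficient} if its shapes are nonzero
and it has fewer positive shapes, or fewer negative shapes, than $\Psi_0$. We
use the distance of JXZZ between distribution functions,
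\[
D(\Psi,\Psi_0)=\int|\Psi(\theta)-\Psi_0(\theta)|\,
e^{-|\mu|-\sigma^2-|\lambda|}\,d\mu\,d\sigma^2\,d\lambda .
\]

\begin{thm}\label{gap}
Assume A1 and A2. There is $c=c(\Psi_0,p)>0$ such that, for every data set,
every deficient start and every $t$, the ECM iterates satisfy
\[
D(\Psi^{(t)},\Psi_0)\ge c\qquad\text{and}\qquad
\int|f(x;\Psi^{(t)})-f_0(x)|\,dx\ge c .
\]
\end{thm}

For example, let $p=p_0$ and let all true shapes be positive. If the initial
signs are chosen by fair coin tosses, then with probability at least
$1-R2^{-p}$ all of $R$ runs stay at distance at least $c$ from the truth,
however the other initial values are chosen.

The usual practice is to take the signs from the data. A {\em $K$-means start} is
any start in which $\lambda^{(0)}_k$ has the sign of the third central moment of
the $k$th cell of some $K$-means partition of the sample. The method of moments
gives such a start.

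\begin{thm}\label{incons}
Assume A1 and A2, and consider either of the following cases.
\begin{itemize}
\item[(i)] $p=p_0=2$, $\lambda_{01}\lambda_{02}>0$, and the parameters of $\Psi_0$
lie in a sufficiently small neighbourhood of those of
$\frac12N(-m,1)+\frac12N(m,1)$, where $m>0$ is arbitrary.
\item[(ii)] $p\ge p_0\ge2$, $\frac14<\pi_{01}<\frac34$, $\lambda_{01}>1/\eta$ and
\[
|\mu_{0k}-\mu_{01}|<\eta\sigma_{01},\quad\sigma_{0k}<\eta\sigma_{01},\quad
\lambda_{0k}<0\qquad(k=2,\dots,p_0),
\]
where $\eta=\eta(p)>0$ is sufficiently small.
\end{itemize}
Almost surely, for all large $n$, every $K$-means start has signs $(-,+)$ in case
(i) and $(+,\dots,+)$ in case (ii). Hence both bounds of Theorem~\ref{gap} hold
simultaneously for all iterates from all $K$-means starts.
\end{thm}

Both cases describe nonempty open sets. By Lemma~\ref{ind}, their members are
identifiable among all finite SN mixtures and have nonsingular Fisher
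information at order $p_0$. Keeping the best of many $K$-means runs does not
help. The overlap of the components can be arbitrarily small: take $m$ large in
(i), and in (ii) put very narrow components to the left of $\mu_{01}$ and take
$\lambda_{01}$ large. In (ii) the sizes of the $p_0-1$ negative shapes are
arbitrary, yet no fitted component is ever skewed to the left.

\textit{Remark}. Reversed signs are visible in Model II of JXZZ. The true shapes
are $(1,-1)$, while the biases reported for $K$-means starts at $n=200$
correspond to average penalized estimates $(-1.41,1.41)$. By
Theorem~\ref{sign}, each fitted component had its sign from the start. Since the
two patterns are permutations of each other, Theorem~\ref{gap} does not apply,
and we make no claim of inconsistency for that model.

\subsection{The limit when $p=p_0=1$}

For one component we can say where a wrong sign leads, from any start.

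\begin{thm}\label{one}
Assume A3, $p=p_0=1$ and $\lambda_0\neq0$. Let $\theta_N=(EX_1,\operatorname{Var}X_1,0)$.
For every fixed start with $\lambda^{(0)}\lambda_0<0$, the ECM iterates satisfy
\[
\lim_{n\to\infty}\limsup_{t\to\infty}\|\theta^{(t)}-\theta_N\|=0
\qquad\text{almost surely}.
\]
\end{thm}

The failure is thus easy to overlook. However skew the population is, the
algorithm reports a symmetric fit with the correct mean and variance.

\section{The Number of Iterations}

We now start near the truth, with $p=p_0$. The consistency theorem of JXZZ
applies to any $\Psi$ for which $p\ell_n(\Psi)-p\ell_n(\Psi_0)$ is bounded below.
Accordingly, let
\[
T_n=\min\{t:\ p\ell_n(\Psi^{(t)})\ge p\ell_n(\Psi_0)-1\}.
\]
Coming within one unit of the maximum takes at least $T_n$ iterations. Let
$J=\{k:\lambda_{0k}=0\}$ index the normal components, and put
$\nu=(\lambda_k)_{k\in J}$.

\begin{thm}\label{iter}
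Assume A2, A3, $p=p_0\geq1$ and $J\ne\emptyset$. There is a neighbourhood $U$ of
$\Psi_0$ with the following property. For every fixed start in $U$ with
$\nu^{(0)}\ne0$ and every $\varepsilon>0$, there are $c,C>0$ such that, for all
large $n$ and with probability at least $1-\varepsilon$, the ECM iterates satisfy
\begin{gather*}
cn^{2/3}\le T_n\le Cn^{2/3},\\
ct^{-1/4}\le\|\nu^{(t)}\|\le Ct^{-1/4}\qquad(1\le t\le cn^{2/3}).
\end{gather*}
\end{thm}

By contrast, the proof gives $T_n=O_P(\log n)$ when $J$ is empty. The lower bound
has no exceptional starts with $\nu^{(0)}\neq0$. The reason is again (\ref{key}),
which makes the update of a small shape multiplicative, so that it cannot jump
to zero.

Passing to ECME does not improve the exponent, even from very favourable starts.

\begin{thm}\label{ecme}
Under the same assumptions, and for a sufficiently small $U$, the conclusion of
Theorem~\ref{iter} holds for ECME from every fixed start in $U$ with
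$\nu^{(0)}\ne0$ that has the true weights, the true $\theta_k$ for $k\notin J$,
and the true component mean and variance for $k\in J$.
\end{thm}

\section{Conclusions}

The ECM algorithm for SN mixtures searches only the sign pattern in which it is
started. No penalty satisfying A1 changes this, and none makes the algorithm
consistent at all identifiable mixtures when it is started from $K$-means
clusters. A consistent procedure built on ECM must vary the initial signs or
include a step that can reverse them. Near a mixture with a normal component,
the algorithm with the recommended penalties also needs about $n^{2/3}$
iterations. Our invariance and inconsistency theorems do not cover ECME with
$p\ge2$, and we have not treated multivariate or skew-$t$ components.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We write $P_0$ for the true law and $P_n$ for the empirical law. Positive
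constants $c,C$ may change from line to line. Since $0<\zeta(y)\le1+|y|$ and
$\zeta'=-\zeta(y+\zeta)$, all parameter derivatives of $\log f(x;\Psi)$ are
bounded by polynomials in $x$, locally uniformly where the weights are positive.
This justifies the uniform laws of large numbers and the differentiations under
the integral below.

\subsection*{Proof of Lemma \ref{ind}}
\begin{proof}
The SN characteristic function is $e^{i\mu s-vs^2/2}\chi(\Delta s)$, where
\[
\chi(y)=e^{-y^2/2}+i\zeta(0)\mathcal F(y),\qquad
\mathcal F(y)=e^{-y^2/2}\int_0^ye^{x^2/2}dx .
\]
The function $\mathcal F$ is odd and has the asymptotic expansion
$\sum_{r\ge0}(2r-1)!!\,y^{-2r-1}$ as $|y|\to\infty$.

Consider a nonempty finite sum $\sum e^{i\mu s-vs^2/2}A_{\mu,v}(s)$ over distinct
pairs $(\mu,v)$, in which each $A_{\mu,v}$ is asymptotic to a nonzero multiple of
a power of $s$ as $s\to\infty$. Such a sum is not identically zero. Indeed, keep
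the terms with the least $v$, and among them those with the highest power. They
give a nonzero trigonometric polynomial, which does not tend to zero.

(a) In the difference of two mixtures, assign the first term of $\chi$ to the
pair $(\mu,\sigma^2)$ and the second to $(\mu,v)$. Then
$A_{\mu,v}(s)=c_0+\sum_{\Delta>0}c_\Delta\mathcal F(\Delta s)$, and the claim is
that every $c_\Delta$ vanishes. If one does not, then
$\sum c_\Delta\Delta^{-2r-1}\ne0$ for some $r$, by the Vandermonde determinant.
So every $A_{\mu,v}$ with a nonzero coefficient has the form above, and the two
mixtures differ.

(b) A nontrivial combination of the four functions of a normal component has a
nonzero polynomial for $A$. For a skew component, differentiate in
$(\mu,v,\Delta)$ and use $\chi'=-y\chi+i\zeta(0)$. With $y=\Delta s$, a nontrivial
combination has
\[
A=(c_0+c_1y+c_2y^2)\chi(y)+c_3y,\qquad(c_0,c_1,c_2,c_3)\ne0 .
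\]
The coefficients of $y^0,y^{-1},y^{-3}$ in its expansion are proportional to
$c_1$, $c_0+c_2$ and $c_0+3c_2$. If all three vanish, then $A=c_3y\neq0$. In every
case $A$ has the form above, and the pairs $(\mu,v)$ are distinct by A2.
\end{proof}

\subsection*{Proof of Lemma \ref{km}}
\begin{proof}
There is $\kappa>0$ with $\log f_0(x)=-\{\kappa+o(1)\}x^2$ as $x\to+\infty$.
Almost surely, $\int e^{0.9\kappa x_+^2}dP_n=O(1)$, where $x_+=\max(x,0)$.
Moreover, uniformly over intervals $B$,
\[
|P_n(B)-P_0(B)|=O\big(\sqrt{\log n/n}\big),\qquad
\int_Bx^r\,d(P_n-P_0)\to0\quad(r\le3).
\]
Work on this event and its analogue for the left tail. Take any sequence of
sample partitions with $n\to\infty$, and pass to a subsequence along which all
cell means converge in $[-\infty,\infty]$.

Suppose that $m=m_j$ is the first mean tending to $+\infty$. Since $m_1$ is at
most the sample mean, $j>1$, and $m_{j-1}$ is bounded above. So cell $j$
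eventually contains all observations in $B=[0.6m,0.7m]$. As $m\le\max X_i$, we
have $e^{0.9\kappa m^2}=O(n)$. Hence
$P_0(B)=e^{-\{0.36+o(1)\}\kappa m^2}\ge n^{-0.4-o(1)}$, and $P_n(B)\ge P_0(B)/2$.
This gives the contradiction
\[
0=\int_{\text{cell }j}(x-m)\,dP_n\le-0.15\,mP_0(B)+O(e^{-0.9\kappa m^2})<0 .
\]
The left tail is symmetric, so all the limits are finite.

The limits are also distinct. Otherwise they satisfy $m_{l-1}=m_l<m_{l+1}$ for
some $l$, with $m_{p+1}=\infty$. Cell $l$ then tends to a nondegenerate interval
with left endpoint $m_l$, over which $x-m_l$ has a positive integral, a
contradiction. The limit is therefore a $K$-means partition for $f_0$, and the
third central moments converge to those of its cells. Thus no sequence of sample
partitions can have a different sign pattern infinitely often.
\end{proof}

\subsection*{Proof of Lemma \ref{stat}}
\begin{proof}
Suppose that $\theta$ is such a point. After an affine change of $x$, possibly a
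reflection, we have $\mu=0$, $\Delta=1$ and $\lambda_0\le0<\lambda$. With $\phi_v$
the $N(0,v)$ density,
\[
f_\theta(x):=f_{SN}(x;\theta)=2\int_0^\infty\phi(y)\phi_v(x-\mu-\Delta y)\,dy .
\]
Let $r=f_0/f_\theta$. By (\ref{samp}), $(\log r)'''<0$, so $r'$ has at most two
zeros. Define
\[
\rho(y)=\int r'(x)\phi_v(x-y)\,dx=e^{-y^2/(2v)}\int r'(x)\phi_v(x)e^{xy/v}dx .
\]
The functions $|r'/r|$, $\phi_v/f_\theta$ and $\beta$ grow at most linearly, and
$f_0$ has Gaussian tails. Hence $\rho$ is finite, and Fubini's theorem and
integration by parts apply below. The kernel $e^{xy}$ is strictly totally
positive, so the transform of a nonnull function with at most two sign changes
has at most two real zeros (Karlin 1968, Chapter 5). Thus $\rho$ has at most two
zeros.

Stationarity says that $\int r\,\partial f_\theta=0$ for every parameter
derivative. The derivatives in $\mu$ and $\Delta$ at fixed $v$ give
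\[
\int_0^\infty\rho(y)\phi(y)\,dy=\int_0^\infty y\rho(y)\phi(y)\,dy=0 .
\]
So $\rho$ changes sign at least twice in $(0,\infty)$. The derivative in $\lambda$
at fixed $(\mu,\sigma)$ is a nonzero multiple of $\phi_v'(x)$, and gives
$\rho(0)=0$. This is a third zero.
\end{proof}

\subsection*{Proof of Theorem \ref{sign}}
\begin{proof}
It suffices to treat one iteration with $\delta\neq0$. Substituting
$\mu^+=\bar X_\alpha-\delta\bar\beta$ in $S_1$ gives (\ref{key}). Call the first
term on its right-hand side $V$. By (\ref{samp}),
\[
\beta'(x)=\delta\big[1+\zeta'\{\lambda(x-\mu)/\sigma\}\big]
\]
has the sign of $\delta$, so $\delta V\ge0$. Since $\bar\beta>0$, we get
$\delta S_1>0$. By (\ref{q}) and A1,
\[
q(d)-q(-d)=\frac{2dS_1}{(\sigma^+)^2(1-d^2)},\qquad
q'(0)=\frac{S_1}{(\sigma^+)^2}\ne0 .
\]
Every maximizer of $q$ therefore has the sign of $S_1$, which is that of $\delta$.

In a full M-step, maximize first over $\mu'$. With $\delta'=d$, the weighted sum
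of the numerators in $Q$ becomes
\[
S_0+\sum_j\alpha_j(X_j-\bar X_\alpha)^2-Nd^2\bar\beta^{\,2}-2dV .
\]
If the data are not all equal, then $\delta V>0$. The preceding argument applies
at the maximizing $\sigma'$, with $V$ in place of $S_1$.

For ECME with $p=1$, the log-likelihood is concave in $\lambda$. Its derivative
at zero is a positive multiple of $\sum_j(X_j-\mu^+)=n\delta\bar\beta$. The
penalty is largest at zero and has derivative zero there. So the maximizer has
the sign of $\delta$.
\end{proof}

\subsection*{Proof of Theorem \ref{gap}}
\begin{proof}
By Theorem~\ref{sign} and symmetry, it suffices to consider all $\Psi$ of order
$p$ with fewer positive shapes than $\Psi_0$. Choose $h>0$ so that the cubes
$\theta_{0k}+[-h,h]^3$ with $\lambda_{0k}>0$ are disjoint and lie in
$\{\sigma^2>0,\lambda>0\}$. One of them, say the $k$th, contains no atom of
$\Psi$. For $\theta\in\theta_{0k}+(0,h)^3$, the box $\theta+(-h,0]^3$ has
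$\Psi$-mass zero and $\Psi_0$-mass at least $\pi_{0k}$. So the values of
$|\Psi-\Psi_0|$ at its eight corners sum to at least $\pi_{0k}$. Integrating over
$\theta$ gives the bound on $D$.

If the second bound fails, a sequence of such mixtures converges to $f_0$ in
$L^1$. Pass to a subsequence along which all parameters converge in the extended
sense. A component whose weight has a positive limit is tight and uniformly
integrable. Its density is at most $1/\sigma$, and it puts mass $2\Phi(1)-1$ on
$[\mu-\sigma,\mu+\sigma]$. So its $(\mu,\sigma)$ has a limit in
$\mathbb R\times(0,\infty)$. Hence $f_0$ is a finite mixture, with shapes
$\pm\infty$ allowed, having fewer positive shapes than $\Psi_0$. By
Lemma~\ref{ind}(a) and A2, this mixture has an atom at every $\theta_{0k}$ with
$\lambda_{0k}>0$, a contradiction.
\end{proof}

\subsection*{Proof of Theorem \ref{incons}}
\begin{proof}
By Lemma~\ref{km}, it suffices to find the signs for the partitions of $f_0$.
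Suppose that the claim fails. Then there is a sequence of mixtures, tending to
the normal mixture in (i) or having $\eta\to0$ in (ii), each with a partition
that violates it. In (ii), standardize so that $\mu_{01}=0$ and $\sigma_{01}=1$.
Pass to a subsequence along which the weights converge and the cell means
converge in $[-\infty,\infty]$.

We use two facts. First, $y\zeta(y)\le1$ for all $y$. So for every SN density,
with $z=(x-\mu)/\sigma$,
\begin{equation}\label{tail}
-\operatorname{sgn}(z)\,f_{SN}'/f_{SN}\ge(|z|-1/|z|)/\sigma\ge1/\sigma
\qquad(|z|\ge2).
\end{equation}
Second, suppose that a cell with mean $m_j$ contains $(m_j,m_j+d)$ and that
$f_0'/f_0\ge L>0$ on $(-\infty,m_j+d)$. Comparing first moments on the two sides
of $m_j$ gives $f_0(m_j)d^2/2\le f_0(m_j)/L^2$, that is,
\begin{equation}\label{width}
d\le\sqrt2/L .
\end{equation}
If $m_j$ were the last mean tending to $-\infty$, then $j<p$ and its cell would
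contain $(m_j,0.6m_j)$, contradicting (\ref{tail}) and (\ref{width}). By symmetry,
all the limits are finite.

\textit{Case (i).} The cut points converge to the cut point $x_0$ of a $K$-means
partition for $X\sim\frac12N(-m,1)+\frac12N(m,1)$. Suppose that $x_0>0$. The
equations $EX=0$ and $m_1+m_2=2x_0$ give
\[
E(X-x_0\,|\,X>x_0)\,P(|X|\le x_0)=x_0 .
\]
Put $d=(m-x_0)_+$. For an $N(\mu,1)$ variable the mean excess over $x_0$ is
$y+\zeta(y)$ with $y=\mu-x_0$, and this increases with $y$. So the first factor
is at most $d+\zeta(d)\le d+0.8$. The second is at most
$2x_0\phi(d)\le0.8x_0e^{-d^2/2}$. Since $0.8(d+0.8)\le0.96+d^2/2<e^{d^2/2}$, the
product is less than $x_0$. By symmetry, $x_0=0$.

The right cell then has density $g(x)=\phi(x-m)+\phi(x+m)$ on $x>0$, with mean
$b>m$. The difference $g(b+y)-g(b-y)$ is negative for $0<y<b$ and positive for
$y>b$, and its integral against $y$ over $(0,\infty)$ is zero. The third central
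moment is therefore
\[
\int_0^\infty y(y^2-b^2)\{g(b+y)-g(b-y)\}\,dy>0 .
\]
That of the left cell is negative. The moments converge along the sequence, so
the signs are eventually $(-,+)$, a contradiction.

\textit{Case (ii).} The laws converge, with all their moments, to a mixture of a
point mass at zero and the standard half-normal law, both with positive weight.
Suppose that some mean has a limit at most zero, and let $m_j$ be the last one.
Then $j<p$, because $m_p$ is at least the overall mean.

If the limit is negative, cell $j$ eventually contains $(m_j,m_j/2)$. On
$(-\infty,-3\eta)$ we have $f_0'/f_0\ge1/(2\eta)$. For the narrow components this
follows from (\ref{tail}), and for the first from
$-x+\lambda_{01}\zeta(\lambda_{01}x)\ge\lambda_{01}\zeta(0)$. This contradicts
(\ref{width}). If the limit is zero, cell $j$ eventually contains a fixed
interval of positive numbers, while $\int(m_j-x)_+f_0(x)\,dx\to0$. Then $m_j$
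cannot be its mean.

So all the limits are positive. They are distinct, as in the proof of
Lemma~\ref{km}. The cut points avoid the atom, and the moments of the cells
converge. On each limiting cell, with left endpoint $x_0$ (zero for the first),
the conditional law has a concave distribution function on $[x_0,\infty)$ and is
neither uniform nor degenerate. By Khinchin's representation it is the law of
$x_0+UY$, with $U$ uniform on $(0,1)$ and $Y\ge0$ independent of $U$ and
nonconstant. Its third central moment is
\[
\tfrac14EY^3-\tfrac12EY\,EY^2+\tfrac14(EY)^3=\tfrac14E\{Y(Y-EY)^2\}>0 .
\]
All the signs are eventually positive, a contradiction.
\end{proof}

\subsection*{Proof of Theorem \ref{one}}
\begin{proof}
By symmetry let $\lambda^{(0)}<0<\lambda_0$. By (\ref{em}) and
Theorem~\ref{sign}, the iterates lie in
$\{p\ell_n\ge p\ell_n(\theta^{(0)}),\ \lambda\le0\}$. Almost surely, for large $n$,
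this set is contained in a fixed compact set. Indeed, the penalties are
nonpositive and $f_{SN}$ is at most twice the $N(\mu,\sigma^2)$ density, which
confines $(\mu,\sigma)$. A fixed positive fraction of the observations then
exceeds $\mu+\sigma$, and their factors $\Phi$ bound $\lambda$ from below.

Fix such an $n$, and let $\theta^*$ be a limit point of the iterates. The gains in
$Q$ tend to zero by (\ref{em}). The location and scale steps have unique
maximizers that depend continuously on $\theta$, so they fix $\theta^*$. The
shape step cannot increase $Q(\cdot|\theta^*)$ either. Hence
$\nabla p\ell_n(\theta^*)=0$.

On the compact set, $\nabla p\ell_n/n$ converges uniformly to the gradient of
$\int f_0\log f_{SN}$. By Lemma~\ref{stat}, this gradient has no zero with
$\lambda<0$. Its only zero with $\lambda=0$ is $\theta_N$. So all the limit points
$\theta^*$ approach $\theta_N$ as $n\to\infty$.
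\end{proof}

\subsection*{Proof of Theorem \ref{iter}}
\begin{proof}
\textit{Step 1: the objective near $\Psi_0$.} Parametrize each component in $J$
by its mean, variance and shape. Let $u$ collect the deviations from $\Psi_0$ of
all free parameters other than $\nu$. Put $\psi=(u,\nu)$ and
$w=(u,(\nu_k^3)_{k\in J})$. Near zero, $\|w\|\asymp\|u\|+\|\nu\|^3$ and
$\|\psi\|\le C\|w\|^{1/3}$.

With the mean and variance fixed, the SN characteristic function is the normal
one multiplied by $1+\kappa_3(i\Delta s)^3/6+O(\Delta^4)$, where $\kappa_3\neq0$ is
the third cumulant of $|Z|$. So at $\lambda=0$ the first two shape derivatives of
the density vanish, and the third is a nonzero multiple of its third derivative
in $x$. By Taylor's formula,
\[
g(x;\psi)=\Big(\nabla_u\log f,\ \big(\partial_{\nu_k}\log f/(3\nu_k^2)\big)_{k\in J}\Big)
\]
extends smoothly to $\nu_k=0$, with polynomially bounded derivatives. By
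Lemma~\ref{ind}(b), $I=P_0\{g(\cdot;0)g(\cdot;0)^T\}$ is positive definite.

Along $\psi_s=(su,s^{1/3}\nu)$ we have
$\frac d{ds}\log f(x;\psi_s)=w^Tg(x;\psi_s)$. Since
$\int g(x;\psi)f(x;\psi)\,dx=0$,
\[
P_0g(\cdot;\psi)=-\int_0^1\!\!\int g(x;\psi)g(x;\psi_s)^Tw\,f(x;\psi_s)\,dx\,ds
=-Iw+O(\|\psi\|\|w\|).
\]
On a fixed ball, $g$ and $\nabla_\psi g$ form Lipschitz parametric classes, which
are Donsker (van der Vaart 1998, Example 19.7). Choose $M\ge1$ so that, with
probability at least $1-\varepsilon/2$ for large $n$, both $(P_n-P_0)g$ and
$(P_n-P_0)\nabla_\psi g$ are uniformly bounded by $e_n=Mn^{-1/2}$. We work on this
event. With $\xi=P_ng(\cdot;0)$, we have $\|\xi\|\le e_n$ and
\[
P_ng(\cdot;\psi)=\xi-Iw+O\{\|\psi\|(\|w\|+e_n)\}.
\]

Let $G(\psi)=\{p\ell_n(\Psi_0)-p\ell_n(\psi)\}/n$ and
$\dot G=\frac d{ds}G(\psi_s)|_{s=1}$. The gradient of the penalty is $o(1)$ on the
ball, by A3. Consequently
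\begin{gather*}
G=\tfrac12w^TIw-\xi^Tw+R_1,\qquad\dot G=w^TIw-\xi^Tw+R_2,\\
\nabla_uG=(Iw)_u+O(\|\psi\|\|w\|+e_n),
\end{gather*}
where $|R_1|+|R_2|\le C\|\psi\|\|w\|(\|w\|+e_n)+o(1/n)$. The block $I_{uu}$ is
invertible. So on a small ball $B$, for a suitable $C_0$ and all large $n$, the
function $H=G+C_0e_n^2$ satisfies
\begin{equation}\label{H}
H\asymp\|w\|^2+e_n^2,\qquad H\le C\big(\|\nabla G\|^2+\|\nu\|^6+e_n^2\big).
\end{equation}
The ball and these constants do not depend on $M$.

By Young's inequality, $e_n\|w\|^{4/3}$ is at most a small multiple of $\|w\|^2$
plus $Ce_n^3=o(1/n)$. Hence $\dot G-G\ge c\|w\|^2-o(1/n)$. If $G\ge1/n$, it follows
that
\[
C\|w\|^{1/3}\|\nabla G\|\ge\|\psi\|\|\nabla G\|\ge\dot G\ge c(G+\|w\|^2)
\ge cG^{5/6}\|w\|^{1/3}.
\]
Thus
\begin{equation}\label{loj}
\|\nabla G\|\ge cG^{5/6}\qquad\text{on }B\cap\{G\ge1/n\}.
\end{equation}

\textit{Step 2: one iteration.} We show that on a smaller ball $B_1$, almost
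surely for large $n$, we have $\psi^+\in B$ and
\begin{equation}\label{asc}
G(\psi)-G(\psi^+)\ge c\|\psi^+-\psi\|^2,\qquad
\|\nabla G(\psi)\|\le C\|\psi^+-\psi\| .
\end{equation}
Such conditions are standard in the analysis of descent methods (Attouch {\em et
al.} 2013).

Let $n\to\infty$ and $\Psi\to\Psi_0$ in any manner. For each component, the uniform
law of large numbers gives $\pi^+\to\pi_0$, $\mu^+\to\mu_0$ and
$(S_0,S_1,S_2)/N\to\sigma_0^2(1,\delta_0,1)$. By (\ref{sig}),
$\sigma^+\to\sigma_0$. Equation (\ref{cubic}), divided by $N\sigma_0^2$, tends to
$(1+d^2)(d-\delta_0)=0$, so $\delta^+\to\delta_0$. Thus all four CM-steps stay near
$\Psi_0$.

There the second derivatives of $Q/n$ are bounded. In the limit it is strongly
concave in the weights, and its second derivatives in $\mu$, $\sigma^2$ and
$\delta$ are
\[
-\pi_0/v_0,\qquad-\pi_0/\sigma_0^4,\qquad-\pi_0(1+\delta_0^2)/(1-\delta_0^2)^2 .
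\]
So each CM-step increases $Q/n$ by at least $c$ times its squared length. Also,
each block of $\nabla Q$ vanishes after the corresponding step. Together with
(\ref{em}) and the smoothness of the change of coordinates, these facts give
(\ref{asc}).

Now let $k\in J$ and $\delta\ne0$. Write $\beta(x)=\beta(\mu)+\delta h(x)$, where
\[
h(x)=\int_\mu^x\big[1+\zeta'\{\lambda(y-\mu)/\sigma\}\big]dy .
\]
By (\ref{key}), $S_1/(N\delta)$ is the weighted covariance of $h(X_j)$ and $X_j$,
plus $\bar\beta^{\,2}$. It tends to $\{1+\zeta'(0)+\zeta(0)^2\}\sigma_0^2=\sigma_0^2$.
Then (\ref{cubic}) gives $\delta^+/\delta\to1$. So for each $\eta>0$ there is a
ball $B_2\subset B_1$ on which, for large $n$,
\begin{equation}\label{mult}
\|\nu^+\|\ge(1-\eta)\|\nu\| .
\end{equation}

By (\ref{H}) and (\ref{asc}), there is $\kappa\in(0,1)$ such that on $B_1$
\begin{equation}\label{rec}
H(\psi^+)\le(1-\kappa)H(\psi)+C(\|\nu\|^6+e_n^2).
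\end{equation}
Fix $\eta\le1/3$ with $(1-\kappa)(1-\eta)^{-6}\le1-\kappa/2$, and take the
corresponding $B_2$. Since $H$ decreases along the iterates, (\ref{H}) and
induction show that they stay in $B_2$ if $U$ is small and $n$ is large. From now
on a subscript $t$ denotes the value at the $t$th iterate.

\textit{Step 3: the upper bound.} By (\ref{loj}) and (\ref{asc}),
$G_t-G_{t+1}\ge cG_t^{5/3}$ for $t<T_n$. By convexity,
$G_{t+1}^{-2/3}-G_t^{-2/3}\ge c$ for $t+1<T_n$. Hence
\begin{equation}\label{up}
1/n<G_t\le Ct^{-3/2}\qquad(1\le t<T_n),
\end{equation}
and $T_n\le Cn^{2/3}$. If $J$ were empty, then $\psi=w$, the exponent in
(\ref{loj}) would be $1/2$, and $G_t$ would decrease geometrically until time
$T_n$.

\textit{Step 4: the lower bound.} By (\ref{H}), there is $L\ge1$ such that
$\|\nu\|\ge r_*:=(Le_n)^{1/3}$ implies $G\ge H/2>1/n$. Let $t(r)$ be the first time
at which $\|\nu_t\|<r$, and put $t_*=t(r_*)$. Then $t_*\le T_n$. For $t<t_*$,
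(\ref{mult}) and (\ref{rec}) give
\begin{equation}\label{ratio}
\frac{H_{t+1}}{\|\nu_{t+1}\|^6}\le\Big(1-\frac\kappa2\Big)\frac{H_t}{\|\nu_t\|^6}+C_1 .
\end{equation}
As $\nu_0\ne0$ is fixed, $H_t\le A\|\nu_t\|^6$ for all $t\le t_*$, with $A$
independent of $n$.

Let $r_*\le r\le\|\nu_0\|/3$ and $t_1=t(3r)$. By (\ref{mult}),
$2r\le\|\nu_{t_1}\|<3r$. The Cauchy--Schwarz inequality and (\ref{asc}) yield
\[
r^2\le\|\psi_{t(r)}-\psi_{t_1}\|^2
\le t(r)\sum_{t\ge t_1}\|\psi_{t+1}-\psi_t\|^2
\le Ct(r)H_{t_1}\le CA\,t(r)(3r)^6 .
\]
So $t(r)\ge cr^{-4}$. Taking $r=r_*$ gives $T_n\ge t_*>cn^{2/3}$.

Finally let $1\le t<t_*$. Either $\|\nu_t\|>\|\nu_0\|/6$, or we may take
$r=2\|\nu_t\|$ and use $t\ge t(r)$. In both cases $\|\nu_t\|\ge ct^{-1/4}$. In the
other direction, $\|\nu_t\|^6\le CH_t\le2CG_t$, and (\ref{up}) gives
$\|\nu_t\|\le Ct^{-1/4}$.
\end{proof}

\subsection*{Proof of Theorem \ref{ecme}}
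\begin{proof}
We need only verify (\ref{asc}), and (\ref{mult}) along the iterates. Let
$n\to\infty$ and $\Psi\to\Psi_0$. The first three steps are those of ECM, so
$(\pi^+,\mu^+,\sigma^+)$ tends to its true value. With these parameters near their
true values and the shapes in $[-\infty,\infty]^p$, the log density is bounded
above, and at each parameter value it is continuous for almost every $x$. At the
true $(\pi,\mu,\sigma)$, only the true shapes give $f_0$, by Lemma~\ref{ind}(a) and
A2. The shape penalty is nonpositive, and is $o(n)$ at the true shapes. The
compactness argument of Wald (1949) therefore shows that the maximizing shapes
tend to the true ones.

The derivatives $\partial f/\partial\lambda_k$ at $\Psi_0$, with $(\pi,\mu,\sigma)$
fixed, are linearly independent by Lemma~\ref{ind}(b). So $p\ell_n/n$ is strongly
concave in the shapes near $\Psi_0$. The last step thus gains at least $c$ times
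its squared length, and the shape gradient of $p\ell_n$ vanishes at $\Psi^+$. This
proves (\ref{asc}), and with it (\ref{rec}) and (\ref{up}).

The starts under consideration have $u=0$. By (\ref{H}), for large $n$ they
satisfy $H_0\le A\|\nu_0\|^6$, with a constant $A\ge2C_1/\kappa$ that does not depend
on the start. Suppose that $t<t_*$ and $H_t\le A\|\nu_t\|^6$. By (\ref{asc}),
\[
\|\nu_{t+1}-\nu_t\|\le CH_t^{1/2}\le CA^{1/2}\|\nu_t\|^3\le\eta\|\nu_t\|,
\]
provided that $U$ is small enough. This is (\ref{mult}) at time $t$, and
(\ref{ratio}) then gives $H_{t+1}\le A\|\nu_{t+1}\|^6$. By induction both hold up
to time $t_*$, and the rest of Step~4 is unchanged.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Attouch, H., Bolte, J. and Svaiter, B. F. (2013). Convergence of descent methods
for semi-algebraic and tame problems. {\em Math. Program.} 137, 91--129.

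Azzalini, A. (1985). A class of distributions which includes the normal ones.
{\em Scand. J. Statist.} 12, 171--178.

Azzalini, A. and Arellano-Valle, R. B. (2013). Maximum penalized likelihood
estimation for skew-normal and skew-$t$ distributions. {\em J. Statist. Plann.
Inference} 143, 419--433.

Basso, R. M., Lachos, V. H., Cabral, C. R. B. and Ghosh, P. (2010). Robust mixture
modeling based on scale mixtures of skew-normal distributions. {\em Comput.
Statist. Data Anal.} 54, 2926--2941.

Chiogna, M. (2005). A note on the asymptotic distribution of the maximum
likelihood estimator for the scalar skew-normal distribution. {\em Stat. Methods
Appl.} 14, 331--341.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I. and Yu, B.
(2020). Singularity, misspecification and the convergence rate of EM. {\em Ann.
Statist.} 48, 3161--3182.

Ho, N. and Nguyen, X. (2019). Singularity structures and impacts on parameter
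estimation in finite mixtures of distributions. {\em SIAM J. Math. Data Sci.} 1,
730--758.

Jain, S., Levine, M., Radivojac, P. and Trosset, M. W. (2019). Identifiability of
two-component skew normal mixtures with one known component. {\em Scand. J.
Statist.}, doi:10.1111/sjos.12377.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J. and Jordan, M. I. (2016).
Local maxima in the likelihood of Gaussian mixture models: structural results
and algorithmic consequences. {\em Adv. Neural Inf. Process. Syst.} 29.

Jin, L., Xu, W., Zhu, L. and Zhu, L. (2016). Penalized maximum likelihood
estimator for skew normal mixtures. arXiv:1608.01513.

Karlin, S. (1968). {\em Total Positivity}. Stanford University Press.

Lin, T. I., Lee, J. C. and Yen, S. Y. (2007). Finite mixture modelling using the
skew normal distribution. {\em Statist. Sinica} 17, 909--927.

Meng, X.-L. and Rubin, D. B. (1993). Maximum likelihood estimation via the ECM
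algorithm: a general framework. {\em Biometrika} 80, 267--278.

Peng, Y., Jain, S. {\em et al.} (2020). New mixture models for decoy-free false
discovery rate estimation in mass spectrometry proteomics. {\em Bioinformatics}
36, i745--i753.

Pereira, J. R., Marques, L. A. and da Costa, J. M. (2012). An empirical comparison
of EM initialization methods and model choice criteria for mixtures of
skew-normal distributions. {\em Rev. Colombiana Estad\'ist.} 35, 457--478.

Rotnitzky, A., Cox, D. R., Bottai, M. and Robins, J. (2000). Likelihood-based
inference with singular information matrix. {\em Bernoulli} 6, 243--284.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions.
{\em Ann. Math. Statist.} 24, 130--132.

van der Vaart, A. W. (1998). {\em Asymptotic Statistics}. Cambridge University
Press.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate.
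{\em Ann. Math. Statist.} 20, 595--601.

Wu, Y. and Zhou, H. H. (2021). Randomly initialized EM algorithm for two-component
Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. {\em Math.
Stat. Learn.} 4, 143--220.

Xu, J., Hsu, D. and Maleki, A. (2016). Global analysis of expectation maximization
for mixtures of two Gaussians. {\em Adv. Neural Inf. Process. Syst.} 29.

}

\end{document}
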